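# A short proof of the implied bottleneck Steiner distance test, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Rehfeldt and Koch introduced the implied bottleneck Steiner distance for the Steiner tree problem in graphs. Their main reduction theorem states that an edge lies in no minimum Steiner tree if it costs more than this distance between its ends. We give a short proof, based on choosing a minimal segment of a walk. The theorem needs one convention: on a segment, only vertices that are profitable on the whole walk may collect a profit. A five-vertex example shows that the printed definition, read literally without this convention, makes the theorem false. The two readings agree on all paths. Under the same convention, we also prove the associated edge contraction test. Finally, we give a short proof of the criterion underlying the extended reduction techniques of Rehfeldt and Koch.

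**Keywords** Steiner tree problem · Reduction techniques · Bottleneck Steiner distance

**Mathematics Subject Classification** 90C27 · 90C35

## 1 Introduction

An instance of the *Steiner tree problem in graphs* (SPG) consists of a connected graph $G=(V,E)$, costs $c:E\to\mathbb{Q}_{>0}$, and a set $T\subseteq V$ of *terminals*. A *Steiner tree* is a tree in $G$ that contains $T$, and one seeks a Steiner tree of minimum cost. The problem is $\mathcal{NP}$-hard [4], and exact solvers depend on tests that delete or contract edges before the search begins [5].

The classic deletion test, due to Duin and Volgenant [1], compares the cost of an edge with the bottleneck Steiner distance between its ends. Uchoa [10] adapted this distance to the prize-collecting problem, and Rehfeldt and Koch [7] extended his version from paths to walks. In [9] they brought the idea back to the SPG. There, a non-terminal earns a profit if it offers a cheap connection to a terminal. The resulting *implied* distance never exceeds the classic one and can be smaller by an arbitrary factor.

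The deletion test for the implied distance is Theorem 2 of [9]. Its proof follows the pattern of [7, Proposition 1]. Four indices select two nested subwalks, one to reconnect a tree and the other to bound the cost, and an inequality compares the two. A sequence of trees with three invariants then collects the profits. We know of no proof along other lines.

### 1.1 Contribution

We use a single subwalk both to reconnect and to bound the cost. The results are as follows.

- We give a short, self-contained proof of the deletion test and of its equality version (Sect. 2.2). Minimality of the subwalk replaces the four indices and the comparison inequality. Working with connected subgraphs reduces the collection of profits to one exchange step.
- The proof covers all Steiner walks, provided that only vertices profitable on the whole walk collect a profit on a subwalk. We show that the test is false for the literal definition in [9], which omits this proviso (Sect. 2.3).
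- Under the same proviso, we prove the contraction test [9, Proposition 2], for which [9] gives a sketch and refers to the report [8]. We also reprove [9, Theorem 3], which involves no profits (Sect. 3).

The profit and the exchange that realizes it are due to [9], and following a chain of terminals across a cut is the classic argument behind [1]. Lemma 1 is also close to known facts on simultaneous tolerances in minimum spanning trees; see [3, Sect. 7.2]. None of these sources is needed to check the proofs.

### 1.2 Preliminaries and notation

We write $\mathrm{opt}$ for the cost of a minimum Steiner tree, and $\delta(u)$ for the set of edges incident with $u$. For a subgraph or walk $H$, let $V(H)$ and $E(H)$ be its vertex and edge sets, and let $c(H):=\sum_{e\in E(H)}c(e)$. As in [9], an edge that a walk uses repeatedly is counted once. Two subgraphs or walks *meet* if they share a vertex. A minimum over the empty set is $\infty$.

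For $e\in E$, let $b_e(x,y)$ be the minimum, over all $(x,y)$-paths in $G-e$, of the largest edge cost on the path. If $e=\{x,y\}$, we abbreviate $\overline b(e):=b_e(x,y)$.

A *chain* from $v$ to $w$ is a sequence of distinct vertices $v=u_0,u_1,\dots,u_k=w$ with $u_1,\dots,u_{k-1}\in T$. The *bottleneck Steiner distance* $s(v,w)$ is the minimum of $\max_i d(u_{i-1},u_i)$ over all such chains, where $d$ is the shortest path distance.

## 2 From segments to edge deletion

This section defines the implied distance, proves the deletion test, and explains why the definition needs care.

### 2.1 The implied bottleneck Steiner distance

For $u\in V\setminus T$ and $F\subseteq\delta(u)$, the *implied profit* is

$$p^+(u,F):=\max\big(\{0\}\cup\{\overline b(f)-c(f)\mid f\in F,\ f\cap T\neq\emptyset\}\big).$$

Enlarging $F$ cannot decrease this value.

A walk $W$ from $v$ to $w$ is a *Steiner walk* if $v$ and $w$ occur only once in it and no other vertex of it is a terminal. We call $v$ and $w$ *marked*, as well as every other vertex $u$ of $W$ with $p^+(u,\delta(u)\setminus E(W))>0$. The marked vertices form the set $P_W^+$ of [9].

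A *segment* of $W$ is a subwalk, possibly a single vertex, that starts and ends at marked vertices. For a segment $Q$, let $I(Q)$ be the set of marked vertices of $Q$ other than its end vertices. The *implied Steiner length* of $W$ is

$$l_p^+(W):=\max_{Q\text{ segment of }W}\Big(c(Q)-\sum_{u\in I(Q)}p^+\big(u,\delta(u)\setminus E(Q)\big)\Big). \tag{1}$$

The convention announced above is that the sum in (1) runs over marked vertices only. Single-vertex segments show that $l_p^+(W)\ge0$.

Let $d_p^+(x,y)$ be the minimum of $l_p^+(W)$ over all Steiner walks from $x$ to $y$. The *implied bottleneck Steiner distance* is

$$s_p(v,w):=\min_{\text{chains }v=u_0,\dots,u_k=w}\ \max_{1\le i\le k} d_p^+(u_{i-1},u_i),$$

with $s_p(v,v):=0$. Cutting shortest paths at their terminals shows that $s_p\le s$.

### 2.2 The deletion test

We first record that profits can be realized in any connected subgraph that contains the terminals.

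**Lemma 1** *Let $H\subseteq G$ be connected with $T\subseteq V(H)$, and let $U\subseteq V(H)\setminus T$. Some Steiner tree with vertex set $V(H)$ has cost at most*

$$c(H)-\sum_{u\in U}p^+\big(u,\delta(u)\setminus E(H)\big).$$

*Proof* We use induction on $|U|$. If all the profits are zero, take a spanning tree of $H$. Otherwise, let $u\in U$ have a positive profit, attained by an edge $f=\{u,t\}\notin E(H)$ with $t\in T$. A $(u,t)$-path in $H$ has an edge of cost at least $\overline b(f)$. Replacing that edge by $f$ keeps $H$ connected and lowers its cost by at least the profit of $u$. No other vertex of $U$ loses profit, since none is incident with $f$. Apply the induction hypothesis to the new subgraph and $U\setminus\{u\}$. □

The next lemma contains the main step.

**Lemma 2** *Let $A,B\subseteq G$ be connected subgraphs with $T\subseteq V(A)\cup V(B)$. Every Steiner walk $W$ that meets both $A$ and $B$ satisfies*

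$$\mathrm{opt}\le c(A)+c(B)+l_p^+(W). \tag{2}$$

*Consequently, $\mathrm{opt}\le c(A)+c(B)+s_p(v,w)$ for all distinct $v\in V(A)$ and $w\in V(B)$.*

*Proof* Among the segments of $W$ that meet both $A$ and $B$, of which $W$ itself is one, choose $Q$ with the fewest steps. No $u\in I(Q)$ lies in $A$. Otherwise, cutting $Q$ at $u$ would give two shorter segments that both meet $A$, and one of them would meet $B$. By symmetry, no $u\in I(Q)$ lies in $B$.

Hence, in the connected subgraph $H:=A\cup B\cup Q$, the only edges incident with vertices of $I(Q)$ are edges of $Q$. Lemma 1 with $U=I(Q)$ gives

$$\mathrm{opt}\le c(A)+c(B)+c(Q)-\sum_{u\in I(Q)}p^+\big(u,\delta(u)\setminus E(Q)\big),$$

and (2) follows from (1).

Finally, every chain from $v$ to $w$ lies in $V(A)\cup V(B)$, so it has consecutive members $x\in V(A)$ and $y\in V(B)$. Take a chain attaining $s_p(v,w)$, and apply (2) to a Steiner walk attaining $d_p^+(x,y)$. □

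The test of Rehfeldt and Koch [9, Theorem 2] is now immediate.

**Theorem 1** *Let $e=\{v,w\}\in E$, and let $s_p$ be defined by means of (1). If $s_p(v,w)<c(e)$, then $e$ belongs to no minimum Steiner tree.*

*Proof* If a minimum Steiner tree $S$ contains $e$, then Lemma 2, applied to the two components of $S-e$, gives $\mathrm{opt}\le\mathrm{opt}-c(e)+s_p(v,w)$. □

For the case of equality [9, Corollary 1], let $\overline s_p(v,w)$ be the value of $s_p(v,w)$ in the graph $G-e$.

**Corollary 1** *Let $e=\{v,w\}\in E$. If $\overline s_p(v,w)\le c(e)$, then some minimum Steiner tree avoids $e$.*

*Proof* Since $\overline s_p(v,w)$ is finite, $G-e$ is connected. If a minimum Steiner tree $S$ contains $e$, apply Lemma 2 in $G-e$ to the components of $S-e$. It yields a Steiner tree in $G-e$ of cost at most $\mathrm{opt}-c(e)+\overline s_p(v,w)\le\mathrm{opt}$. □

### 2.3 Which vertices may collect a profit

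In [9], the implied cost is defined for a whole walk, and the same symbol is then applied to its subwalks. This can be read in three ways.

- **(a)** Each vertex keeps the profit $p^+(u,\delta(u)\setminus E(W))$ that it has on $W$.
- **(b)** The profits of marked vertices are recomputed on the segment. This is (1).
- **(c)** The profits of all vertices other than the ends of the segment are recomputed and subtracted, whether or not these vertices are marked. This is the literal reading.

The lengths under (a) are at least those under (b), so Theorem 1 also holds for (a).

Readings (b) and (c) differ only if an unmarked vertex $u$ becomes profitable on a segment $Q$. Then some edge of $E(W)\setminus E(Q)$ joins $u$ to a terminal. This must be the first or last edge of $W$. Moreover, $u$ must occur twice in $W$, since otherwise $Q$ would contain all edges of $W$ at $u$. Thus (b) and (c) agree on every Steiner walk whose second and second-to-last vertices are not repeated, and in particular on every path. On the remaining walks, (c) can fail.

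**Proposition 1** *Under reading (c), there is an instance with an edge $e=\{v,w\}$ that satisfies $s_p(v,w)<c(e)$ and belongs to every minimum Steiner tree.*

*Proof* Take terminals $v,w,t$, non-terminals $u,x$, and the following edges.

| edge | $\{v,u\}$ | $\{u,x\}$ | $\{x,t\}$ | $e=\{v,w\}$ | $\{u,w\}$ | $\{t,w\}$ |
|---|---|---|---|---|---|---|
| cost | 1 | 1 | 1 | 5 | 6 | 6 |

The first four edges form a Steiner tree of cost 8. A Steiner tree without $e$ contains either both edges of cost 6, or one of them and all three unit edges. It therefore costs at least 9, and so every minimum Steiner tree contains $e$.

Consider the Steiner walk $W=(v,u,x,u,w)$. It uses all edges at $u$, so $u$ is unmarked. Since $\overline b(\{x,t\})=\overline b(\{v,u\})=6$, each of these two edges offers a profit of 5. In particular, $x$ is marked. Under (c), the three segments with at least one edge have the following implied costs:

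- $(v,u,x)$ has implied cost at most $2$;
- $(x,u,w)$ has implied cost $7-5=2$, because $u$ now profits from $\{v,u\}$;
- $W$ has implied cost $8-5=3$.

Hence $s_p(v,w)\le3<5=c(e)$. □

On this instance, the proof in [9] breaks between its displays (13) and (14), where the profit of $u$ is subtracted although no exchange has realized it. Under (1), the segment $(x,u,w)$ has implied cost 7, and the problem disappears.

One can also keep (c) and additionally mark the second and second-to-last vertices of every walk. Then only marked vertices can collect a profit, so (c) takes the form (1). The proof of Lemma 2 applies unchanged, because it works for any set of marked vertices that contains the ends of $W$.

## 3 From edge deletion to further reductions

The same arguments give two more results of [9].

### 3.1 Edge contraction

The following test [9, Proposition 2] strengthens one from [2]. It involves two walks, which must not collect the same profit twice. A minimal choice of segments again takes care of this.

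**Proposition 2** *Let $e=\{v,w\}\in E$, let $t,t'\in T$ be distinct, and let $s_p$ be defined by means of (1). If*

$$s_p(t,v)+c(e)+s_p(t',w)\le b_e(t,t'),$$

*then some minimum Steiner tree contains $e$.*

*Proof* Put $\alpha:=s_p(t,v)$ and $\beta:=s_p(t',w)$, and suppose that no minimum Steiner tree contains $e$. Let $S$ be any minimum Steiner tree. Delete a most expensive edge from its $(t,t')$-path, leaving components $A\ni t$ and $B\ni t'$. The deleted edge costs at least $b_e(t,t')$, so

$$c(A)+c(B)+\alpha+\beta+c(e)\le\mathrm{opt}. \tag{3}$$

By (2) and (3), no Steiner walk of implied length at most $\alpha+\beta$ meets both $A$ and $B$. Follow the Steiner walks along an optimal chain from $t$ to $v$. Inductively, each starts in $A$ and hence misses $B$. The last one, $W_1$, ends at $v$ and has $l_p^+(W_1)\le\alpha$; if $v=t$, take the one-vertex walk. Likewise, there is a Steiner walk $W_2$ from $B$ to $w$ that misses $A$ and has $l_p^+(W_2)\le\beta$.

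If $S$ contained both $v$ and $w$, then $v\in V(A)$ and $w\in V(B)$. By (3), $A$, $B$ and $e$ would form a minimum Steiner tree. Since $S$ was arbitrary, *no minimum Steiner tree contains both $v$ and $w$.*

Consider the pairs of segments $Q_1$ of $W_1$ and $Q_2$ of $W_2$ such that

- $Q_1$ meets $A$ and $Q_2$ meets $B$, and
- $Q_1$ meets $Q_2$, or else $v\in V(Q_1)$ and $w\in V(Q_2)$.

The pair $(W_1,W_2)$ qualifies. Choose a pair with the fewest steps in total. If some $u\in I(Q_1)$ lay in $A$ or in $Q_2$, we could cut $Q_1$ at $u$ and replace it by one of its two parts. Thus $I(Q_1)$ avoids $A$, $B$ and $Q_2$. Symmetrically, $I(Q_2)$ avoids $A$, $B$ and $Q_1$. Set $H:=A\cup B\cup Q_1\cup Q_2$ and $U:=I(Q_1)\cup I(Q_2)$.

If $Q_1$ meets $Q_2$, then $H$ is connected. Lemma 1 gives a Steiner tree of cost at most $c(A)+c(B)+\alpha+\beta$, which is less than $\mathrm{opt}$ by (3).

Otherwise, $v$ is an end of $Q_1$ and $w$ is an end of $Q_2$, so $H+e$ is connected and $v,w\notin U$. Lemma 1 applied to $H+e$, together with (3), gives a minimum Steiner tree that contains both $v$ and $w$. Both cases are contradictory. □

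### 3.2 Ruling out subtrees

Extended reduction techniques [6, 9] exclude whole trees. Let $Y\subseteq G$ be a tree and $P\subseteq V(Y)$ with $|P|>1$. Let $Y_P$ be the smallest subtree of $Y$ that contains $P$. The set $P$ is a *pruning set* for $Y$ if no edge of $E(Y)\setminus E(Y_P)$ is incident with a vertex of $V(Y_P)\setminus P$. The tree $Y$ is *$P$-peripherally contained* in a tree $S\supseteq Y$ if $P$ is also a pruning set for $S$.

For each $p\in P$, contract the component of $Y-E(Y_P)$ that contains $p$ into $p$. Make $p$ a terminal if this component contains one. Let $s_{Y,P}$ be the ordinary bottleneck Steiner distance of the contracted instance. The following is [9, Theorem 3].

**Theorem 2** *Let $P$ be a pruning set for $Y$ with $V(Y_P)\cap T\subseteq P$. Suppose that the complete graph on the vertices of the contracted instance has a tree $R$ that contains $P$ and has $s_{Y,P}$-weight less than $c(Y_P)$. Then no minimum Steiner tree contains $Y$ $P$-peripherally.*

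*Proof* Let a Steiner tree $S$ contain $Y$ $P$-peripherally. Delete $E(Y_P)$ and the now isolated vertices $V(Y_P)\setminus P$ from $S$, and perform the contractions. The result has cost at most $c(S)-c(Y)$ and contains all terminals. Each of its components meets $P$, so it becomes connected when we add $R$, whose edges we regard as auxiliary.

Remove the auxiliary edges one at a time. If removing $\{x,y\}$ disconnects the current graph, then an optimal chain from $x$ to $y$ has consecutive members on different sides. Add a shortest path between them, at cost at most $s_{Y,P}(x,y)$.

All added paths together cost less than $c(Y_P)$, and undoing the contractions adds $c(Y)-c(Y_P)$. We obtain a connected subgraph of $G$ that contains $T$ and is cheaper than $S$. □

## 4 Conclusion and outlook

The implied bottleneck Steiner distance test follows from one edge exchange and one minimal choice of a segment. The argument also shows what the definition must provide: a vertex that collects a profit must be one at which the walk may be cut. Definition (1) has this property, while the literal reading of [9] does not.

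Proposition 1 concerns the definition only, and we make no claim about the heuristics that approximate $s_p$ in practice. A natural next step is to apply minimal families of segments to node replacement tests, where several walks compete for the same profits.

## References

1. Duin, C., Volgenant, A.: An edge elimination test for the Steiner problem in graphs. Oper. Res. Lett. **8**(2), 79–83 (1989)
2. Duin, C.W., Volgenant, A.: Reduction tests for the Steiner problem in graphs. Networks **19**(5), 549–567 (1989)
3. Jäger, G., Panasenko, D.: Algorithms for computing set tolerances: theory, computational analysis and applications. arXiv:2605.10542 (2026)
4. Karp, R.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum Press, New York (1972)
5. Polzin, T., Daneshmand, S.V.: Improved algorithms for the Steiner problem in networks. Discrete Appl. Math. **112**(1–3), 263–300 (2001)
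6. Polzin, T., Daneshmand, S.V.: Extending reduction techniques for the Steiner tree problem. In: Algorithms – ESA 2002, pp. 795–807. Springer, Berlin (2002)
7. Rehfeldt, D., Koch, T.: Reduction-based exact solution of prize-collecting Steiner tree problems. arXiv:1811.09068 (2018)
8. Rehfeldt, D., Koch, T.: Implications, conflicts, and reductions for Steiner trees. ZIB Report 20-28, Zuse Institute Berlin (2020)
9. Rehfeldt, D., Koch, T.: Implications, conflicts, and reductions for Steiner trees. Math. Program. **197**, 903–966 (2023)
10. Uchoa, E.: Reduction tests for the prize-collecting Steiner problem. Oper. Res. Lett. **34**(4), 437–444 (2006)
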